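\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,cite}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\I}{\mathbf 1}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathbb H}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\artanh}{\operatorname{artanh}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Linear Impedance Control for Manipulators\\ That May Lose Their Payloads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An impedance controller that makes a payload feel lighter than it is must present a negative inertia at the wrist force sensor, and this inertia is exposed when the payload is released or loses mass. This paper determines which mass-damper-spring targets can be approached arbitrarily closely by linear time-invariant controllers that stay exponentially stable after such a change. The analysis concerns a rigid manipulator in free motion, linearized about rest. If the payload inertia may be any fraction of its nominal value, a target is attainable if and only if each eigenvalue below one of the target-to-payload inertia ratio has an even-dimensional eigenspace on which the target damping and stiffness vanish. Thus a translating payload can be made uniformly lighter in a plane, but neither on a line nor in space. Lightening requires a non-reciprocal response, but no acceleration measurement. No lightening is possible if arbitrary pieces of a solid payload may be lost, whereas a payload that stays axisymmetric can be lightened in its four transverse directions. We also derive a lower bound on the cross-coupling forced by latency, which is sharp for an isotropic planar arm.
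\end{abstract}

\section{Introduction}

Impedance control \cite{Hogan} makes a manipulator respond to external force like a prescribed mechanical system. Inertia is the most difficult parameter to reduce. Passivity limits the reduction that force feedback can deliver \cite{Colgate}, and designs that go further rely on bounds on the environment \cite{Buerger}. Compensation of inertia by acceleration feedback, including the inertia mounted beyond the force sensor, has been studied on single-axis models in \cite{Aguirre,Keemink}. The stability of admittance control with an asymmetric stiffness matrix is examined in \cite{Asym}.

Aghili \cite{Aghili} considered a manipulator carrying a known payload of inertia $M_p$ beyond its wrist sensor. His control law establishes a target inertia $M_d$ without acceleration measurements whenever $\I-\Delta_d$ is invertible, where $\Delta_d=M_pM_d^{-1}$. The same principle is used to emulate a spacecraft with a test article of different inertia \cite{Simulator}. The invertibility condition admits targets lighter than the payload. For such targets the manipulator supplies an inertia $M_d-M_p$ that is negative in some directions, and only the payload keeps the total positive. However, payloads are released, tanks are drained, and parts are detached. This raises a question: which targets can be established by \emph{some} linear controller that remains stable when the payload changes?

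The question is related to simultaneous stabilization. Two plants admit a common stabilizer exactly when a sign condition holds on the positive real axis \cite{Youla,Vidyasagar}, while for three plants real-axis conditions do not suffice \cite{Blondel}. For a segment of plants, stability means that the eigenvalues of an analytic matrix avoid a ray \cite{Ghosh,Cui}, and an exact existence test with a parametrization of the stabilizers was recently given in \cite{Qiu}. In our problem existence is not at issue, since a position servo stabilizes every payload. What we need is an explicit description of the impedances in the \emph{closure} of the stable designs. This includes degenerate targets, whose apparent inertia vanishes for one of the permitted payloads. To our knowledge no such description has been given.

We give one for the linearized system in free motion. When the payload inertia is an unknown fraction of $M_p$, the lightened directions must be free of damping and stiffness and must come in pairs with equal inertia ratios (Theorem~\ref{thm:pairs}). For a purely inertial target, this says that $\I-\Delta_d$ is the square of a real matrix. The result follows from a determinant criterion for compact sets of payload masses whose isolated points are nondegenerate (Theorem~\ref{thm:mass}). We also settle two cases in which the shape of a rigid payload changes (Theorem~\ref{thm:shape}), and we bound the accuracy that is possible under latency (Theorem~\ref{thm:delay}). The role of pairs recalls Kelvin's rule that gyroscopic forces can stabilize only an even degree of instability \cite{Kelvin}. Here the negative quantity is inertia, the cross-coupling is active, and the resulting stability is exponential.

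Section~\ref{sec:model} formulates the problem and derives a necessary condition. Section~\ref{sec:design} constructs inner/outer loop controllers, which are used in Section~\ref{sec:exact} to obtain the exact criteria. Section~\ref{sec:delay} treats latency, and Section~\ref{sec:example} works out an example.

\section{Impedance Control with a Changing Payload}
\label{sec:model}

We linearize the task-space model of \cite{Aghili} about a nonsingular rest configuration. Gravity is assumed absent or irrelevant, as in orbit or in horizontal translation. Then
\begin{equation}\label{eq:plant}
M_m\ddot x=u+f_s,\qquad P\ddot x=f_{\rm ext}-f_s,\qquad x\in\mathbb R^n,
\end{equation}
where $M_m>0$ is the manipulator inertia, $u$ is the control input, $f_s$ is the sensor signal, and $f_{\rm ext}$ is an exogenous force. The actual payload inertia $P$ is constant and unknown to the controller. It belongs to a compact set $\PP$ of symmetric positive semidefinite matrices. Throughout, $\PP$ contains the nominal inertia $M_p>0$ and the matrix $0$, which represents release.

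With the nominal payload, the desired behavior is
\begin{equation}\label{eq:target}
M_d\ddot x+D_d\dot x+K_dx=f_{\rm ext},
\end{equation}
where $M_d>0$, $D_d\ge0$ and $K_d\ge0$ are symmetric. The target is \emph{free-floating} if $D_d=K_d=0$. A \emph{lightened eigenspace} is a nonzero space $\ker(M_d-\alpha M_p)$ with $\alpha<1$. Put
\[
M_\Delta=M_d-M_p,\qquad N(s)=M_\Delta+\frac{D_d}{s}+\frac{K_d}{s^2}.
\]
We will use the following fact. If $X$ is real and symmetric, $\re s>0$, and $s$ is not real, then
\begin{equation}\label{eq:nonreal}
(X+D_d/s+K_d/s^2)v=0\quad\Longrightarrow\quad D_dv=K_dv=Xv=0.
\end{equation}
Indeed, with $z=1/s$, the imaginary part of the associated quadratic form is $(\operatorname{Im}z)(v^*D_dv+2\re z\;v^*K_dv)$. In particular, if $X>0$, the matrix in \eqref{eq:nonreal} is invertible throughout $\re s>0$.

A controller is a finite-dimensional linear time-invariant system with inputs $x,\dot x,f_s$ and output $u$. It \emph{tolerates} $\PP$ if the closed loop is well posed and exponentially stable for every $P\in\PP$. Let $g(t)$ and $G(s)$ be the impulse response and transfer matrix from $f_{\rm ext}$ to $x$ when $P=M_p$, and put $Y=s^2G$. The corresponding quantities for \eqref{eq:target} are $g_d$, $G_d$ and $Y_d=(N+M_p)^{-1}$. We call the target \emph{attainable} if there is a sequence of controllers, each tolerating $\PP$, such that
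\begin{equation}\label{eq:attain}
\sup_{t\ge0}e^{-\sigma t}\norm{g_j(t)-g_d(t)}\to0\qquad\text{for every }\sigma>0.
\end{equation}

The loop with payload $P$ is the nominal loop driven by $f_{\rm ext}-(P-M_p)\ddot x$. Its transfer matrix $Y_P$ from force to acceleration therefore satisfies $(\I+Y(P-M_p))Y_P=Y$, and hence
\begin{equation}\label{eq:inverse}
\big(\I+Y(P-M_p)\big)\big(\I-Y_P(P-M_p)\big)=\I .
\end{equation}
Let $\HH$ be the closed right half-plane together with $\infty$. By \eqref{eq:inverse}, a controller that tolerates $\PP$ has $Y(\HH)\subset\mathcal U$, where
\[
\mathcal U=\{Z\in\mathbb C^{n\times n}:\ \det(\I+Z(P-M_p))\neq0\ \text{ for all }P\in\PP\}.
\]
This set is open because $\PP$ is compact.

Now suppose that \eqref{eq:attain} holds, so that $Y_j\to Y_d$ locally uniformly in $\re s>0$. The functions $\det(\I+Y_j(P-M_p))$ have no zeros in $\HH$. They are positive on the positive real axis because $Y_j(0)=0$. Their limit is $\chi_P/\chi_{M_p}$, where
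\[
\chi_P(s)=\det\big(N(s)+P\big).
\]
By Hurwitz's theorem the limit is either zero-free or identically zero. Consequently,
\begin{equation}\label{eq:C}
\text{for each }P\in\PP:\qquad \chi_P(\sigma)>0\ \text{ for all }\sigma>0,\quad\text{or}\quad\chi_P\equiv0 .
\end{equation}

In two cases more can be said. If $D_d+K_d>0$, then $N(\sigma)>0$ for small $\sigma$. Condition \eqref{eq:C} with $P=0$ keeps $N(\sigma)$ positive definite for all $\sigma$, and letting $\sigma\to\infty$ gives $M_\Delta\ge0$. Next, suppose that the closed loops are reciprocal, i.e., $G_j=G_j^T$. Then $M_p^{-1}-Y_j(\sigma)$ is symmetric and invertible for $\sigma\ge0$ and positive definite at $0$, so it is always positive definite. Letting $j\to\infty$ and then $\sigma\to\infty$ gives $M_d^{-1}\le M_p^{-1}$. We have proved the following.

\begin{lemma}\label{lem:nec}
Every attainable target satisfies \eqref{eq:C}. If in addition $D_d+K_d>0$, or if the approximating closed loops are reciprocal, then $M_d\ge M_p$.
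\end{lemma}

Every single-axis loop is reciprocal, so lightening needs at least two axes.

\section{Inner/Outer Loop Design}
\label{sec:design}

This section reduces the design to a problem about constant matrices, using the standard device of widely separated time scales.

\subsection{Inner Loop}

Suppose that $\bar Y$ is a real rational matrix without poles in $\HH$, and that
\begin{equation}\label{eq:Ybar}
\bar Y(\HH)\subset\mathcal U,\qquad \bar Y(\infty)=0,\qquad \bar Y(s)=O(s^2)\ \text{ as }s\to0 .
\end{equation}
Since $0\in\PP$, the matrix $W=(\I-\bar YM_p)^{-1}\bar Y$ has no poles in $\HH$. Moreover,
\[
\I+WP=(\I-\bar YM_p)^{-1}\big(\I+\bar Y(P-M_p)\big)
\]
is invertible on $\HH$ for $P\in\PP$, and $(\I+WM_p)^{-1}W=\bar Y$. As in \cite{Lasky,Aghili}, we let an outer loop generate a reference $x^\star$ for a position servo:
\begin{equation}\label{eq:law}
x^\star=s^{-2}W(s)f_s,\qquad u=k(\dot x^\star-\dot x)+k^2(x^\star-x).
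\end{equation}
The filter $s^{-2}W$ is stable and has relative degree at least three, and we realize it minimally. Thus $u$ is a function of the states, and there is no algebraic loop.

Put $w=s^2/(ks+k^2)$. Substituting \eqref{eq:law} into \eqref{eq:plant} gives
\[
Y_P=E_P^{-1}(W+w\I),\qquad E_P=\I+WP+w(M_m+P).
\]
Up to a constant, the closed-loop characteristic polynomial is that of the filter multiplied by $(ks+k^2)^n\det E_P$. So stability follows if $E_P$ is invertible for $\re s\ge0$.

With $z=s/k$ and $m>0$ we have
\[
\frac{|1+wm|}{1+|w|}=\frac{|mz^2+z+1|}{|1+z|+|z|^2}.
\]
The right side is continuous and nonzero for $\re z\ge0$, and it tends to $m$ at infinity. It is therefore at least some $c_0>0$ for all eigenvalues $m$ of all the matrices $M_m+P$. The constant $c_0$ depends on neither $k$ nor $\bar Y$.

Take any $\Omega$ so large that $\norm W\le1$ and $\norm{WP}\le c_0/2$ for $|s|\ge\Omega$ and $P\in\PP$. In that part of the half-plane, $\|E_P^{-1}\|\le2/(c_0(1+|w|))$. In the part $|s|\le\Omega$, $w\to0$ uniformly as $k\to\infty$, so $E_P$ is invertible there for large $k$. Hence \eqref{eq:law} tolerates $\PP$ for large $k$, and on $\HH$
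\begin{equation}\label{eq:inner}
\norm{Y(s)}\le\frac{2}{c_0}\ \text{ for }|s|\ge\Omega,\qquad \lim_{k\to\infty}\ \sup_{|s|\le\Omega}\norm{Y-\bar Y}=0 .
\end{equation}
These estimates are uniform as $M_m$ ranges over a compact set of positive definite matrices.

\subsection{Outer Loop}

Suppose that there are real matrices $Q_\varepsilon$, not necessarily symmetric, that tend to zero with $\varepsilon$ and have the following properties for all small $\varepsilon>0$.
\begin{enumerate}
\item[(A)] $N(s)+Q_\varepsilon+P$ is invertible for $\re s>0$ and $P\in\PP$.
\item[(B)] For each $\sigma>0$ there is a continuous path of real matrices $B(\tau)$, $\tau\ge0$, with $B(0)=0$, $B+B^T\ge0$ and $\lambda_{\min}(B+B^T)\to\infty$, along which $N(\sigma)+Q_\varepsilon+B(\tau)+P$ is invertible for all $P\in\PP$.
\end{enumerate}
The map $\beta_\varepsilon(s)=(s+\varepsilon)/(1+\varepsilon s)$ sends $\HH$ onto the closed disc with diameter $[\varepsilon,1/\varepsilon]$. Define
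\[
F_\varepsilon(s)=\big(N(\beta_\varepsilon(s))+Q_\varepsilon+M_p\big)^{-1}.
\]
An invertible matrix $Z$ lies in $\mathcal U$ exactly when all the matrices $Z^{-1}-M_p+P$ are invertible. So by (A), $F_\varepsilon$ has no poles in $\HH$ and takes its values in $\mathcal U$. It tends to $Y_d$ pointwise in $\re s>0$. On each half-plane $\re s\ge\sigma>0$ it is bounded uniformly for small $\varepsilon$, because $\re\beta_\varepsilon\ge\min(\sigma,1)$ there.

By (B) with $\sigma=\varepsilon$ and $\sigma=1/\varepsilon$, the real paths
\[
\tau\mapsto\big(N(\sigma)+Q_\varepsilon+B(\tau)+M_p\big)^{-1}
\]
join $F_\varepsilon(0)$ and $F_\varepsilon(\infty)$ to $0$ inside $\mathcal U$. For small $\varepsilon$, the matrix being inverted has symmetric part at least $\frac12\lambda_{\min}(M_d)\I$. The paths are therefore bounded by $y_0=2/\lambda_{\min}(M_d)$. Appendix~A follows these paths with first-order filters and produces a matrix $\bar Y$ that satisfies \eqref{eq:Ybar} and, on $\HH$,
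\begin{equation}\label{eq:outer}
\norm{\bar Y}\le\max(\norm{F_\varepsilon},y_0)+\varepsilon,\qquad
\norm{\bar Y-F_\varepsilon}\le\varepsilon\ \text{ for }\varepsilon\le|s|\le1/\varepsilon .
\end{equation}

In \eqref{eq:inner}, choose $\Omega\ge1/\varepsilon$ and then $k$ so large that the supremum is at most $\varepsilon$. As $\varepsilon\to0$, the resulting matrices $Y$ stay bounded on each line $s=\sigma+i\omega$ and converge pointwise to $Y_d$. By dominated convergence,
\[
\sup_{t\ge0}e^{-\sigma t}\norm{g(t)-g_d(t)}\le\frac1{2\pi}\int_{-\infty}^{\infty}\frac{\norm{Y(s)-Y_d(s)}}{\sigma^2+\omega^2}\,d\omega\to0 .
\]
This proves the next lemma.

\begin{lemma}\label{lem:suf}
If matrices $Q_\varepsilon\to0$ satisfy (A) and (B), then the target is attainable by controllers of the form \eqref{eq:law}. The same controllers can be used for all $M_m$ in a given compact set of positive definite matrices.
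\end{lemma}

\begin{remark}\label{rem:heavy}
If $M_d\ge M_p$, then $Q_\varepsilon=\varepsilon\I$ and $B(\tau)=\tau\I$ satisfy (A) and (B), by \eqref{eq:nonreal}. These targets are attainable for every $\PP$, even when $\I-\Delta_d$ is singular.
\end{remark}

\section{Attainable Impedances}
\label{sec:exact}

\subsection{Payloads of Unknown Mass}

Let $\PP=\{\theta M_p:\theta\in\Theta\}$, where $\Theta\subset[0,\infty)$ is compact and contains $0$ and $1$. In pure translation every payload inertia has this form. We assume that
\begin{equation}\label{eq:isolated}
M_\Delta+\theta M_p\ \text{ is invertible at every isolated point $\theta$ of }\Theta .
\end{equation}
This is no restriction when $\Theta$ is an interval. At $\theta=0$ it is the invertibility condition of \cite{Aghili}.

We now assume \eqref{eq:C} and construct matrices satisfying (A) and (B). Multiplying $x$ by $M_p^{1/2}$ and the forces by $M_p^{-1/2}$, we may take $M_p=\I$. We write $\chi_\theta$ for $\chi_{\theta\I}$ and put
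\[
S=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]

\paragraph{Separating the free directions.}
Let $V$ be the span of those eigenvectors of $M_\Delta$ that are annihilated by both $D_d$ and $K_d$. All three matrices preserve $V$ and $V^\perp$, so
\[
N(s)=A\oplus N_\perp(s),\qquad A=M_\Delta|_V .
\]
We claim that
\begin{equation}\label{eq:q}
q(\theta,s):=\det\big(N_\perp(s)+\theta\I\big)\ne0\qquad\text{for }\theta\in\Theta,\ \re s>0 .
\end{equation}
For nonreal $s$ this holds for every real $\theta$, because by \eqref{eq:nonreal} the real and imaginary parts of a null vector would lie in $V$.

Suppose that $q(\theta_0,\sigma_0)=0$ with $\theta_0\in\Theta$ and $\sigma_0>0$. Then \eqref{eq:C} gives $\chi_{\theta_0}\equiv0$, so $M_\Delta+\theta_0\I$ is singular and $\theta_0$ is not isolated. Hence there are points $\theta\in\Theta$ arbitrarily close to $\theta_0$ at which $M_\Delta+\theta\I$ is invertible, and thus $\chi_\theta\not\equiv0$. Since $q(\theta_0,\cdot)\not\equiv0$, Rouch\'e's theorem gives a zero of $q(\theta,\cdot)$ near $\sigma_0$ for such $\theta$. This zero must be real, which contradicts \eqref{eq:C} and proves \eqref{eq:q}.

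\paragraph{Removing the critical masses.}
The monic polynomial
\[
p(\theta)=\chi_\theta(1)=\det(A+\theta\I)\,q(\theta,1)
\]
is nonnegative on $\Theta$. By \eqref{eq:q}, a root $\theta_0\in\Theta$ of multiplicity $m$ corresponds to an $m$-dimensional eigenspace $\ker(A+\theta_0\I)$. Choose $\lfloor m/2\rfloor$ orthogonal planes in this eigenspace, and let $Q_\varepsilon=\varepsilon S$ on each. Each plane then contributes the factor $(\theta-\theta_0)^2+\varepsilon^2$ instead of $(\theta-\theta_0)^2$.

If $m$ is odd, one direction remains. In that case $p$ is negative on an open interval adjoining $\theta_0$ on one side, and this interval contains no point of $\Theta$. Let $Q_\varepsilon=\pm\varepsilon$ on the remaining direction, with the sign that moves the root into this interval. Carry out these steps for every root in $\Theta$, and let $Q_\varepsilon$ vanish on the orthogonal complement of the eigenspaces used.

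For small $\varepsilon$ the perturbed polynomial is positive on $\Theta$. At points of $\Theta$ that are not roots of $p$, its sign is unchanged. At a root of odd multiplicity, it has the sign that $p$ had on the positive side. At a root of even multiplicity, it has the sign of $p$ in a punctured neighborhood. That sign is positive, since by \eqref{eq:isolated} the neighborhood meets $\Theta$.

The matrix $Q_\varepsilon$ acts only on $V$, so \eqref{eq:q} now gives (A). The sign of $q(\theta,\sigma)$ does not depend on $\sigma$, so we also obtain
\begin{equation}\label{eq:pos}
\det\big(N(\sigma)+Q_\varepsilon+\theta\I\big)>0\qquad\text{for }\theta\in\Theta,\ \sigma>0 .
\end{equation}

\paragraph{Constructing the paths.}
Fix $\sigma>0$. In a suitable orthonormal basis, $N(\sigma)+Q_\varepsilon$ is a direct sum of real scalars and blocks $\lambda\I+\varepsilon S$. The blocks stay invertible when any real multiple of $\I$ is added. By \eqref{eq:pos}, for each $\theta\in\Theta$ no scalar equals $-\theta$, and an even number of the scalars lie below $-\theta$. Since $0\in\Theta$, the negative scalars can be listed as $\lambda_1\le\dots\le\lambda_{2r}$. Furthermore,
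\[
(\lambda_{2i-1}+\theta)(\lambda_{2i}+\theta)>0\qquad\text{for }\theta\in\Theta,\ i=1,\dots,r .
\]
First add $tS$ on the plane of each such pair, with $t$ increasing from $0$ to some $t_0>|\lambda_1|$. This adds $t^2$ to the displayed determinant. Then add $t\I$ on the whole space, with $t$ increasing from $0$ to $\infty$. During this second stage the determinant of each pair is at least $t_0^2-(\lambda_{2i}-\lambda_{2i-1})^2/4>0$, and the positive scalars stay positive. The two stages form a path satisfying (B). Lemmas~\ref{lem:nec} and~\ref{lem:suf} therefore give the following criterion.

\begin{theorem}\label{thm:mass}
Let $\PP=\{\theta M_p:\theta\in\Theta\}$, where $\Theta\subset[0,\infty)$ is compact, contains $0$ and $1$, and satisfies \eqref{eq:isolated}. The target \eqref{eq:target} is attainable if and only if, for each $\theta\in\Theta$, the polynomial
\[
\det\big((M_\Delta+\theta M_p)\sigma^2+D_d\sigma+K_d\big)
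\]
is positive for all $\sigma>0$ or is identically zero. In that case it is attainable by controllers of the form \eqref{eq:law}.
\end{theorem}

The criterion becomes explicit when $\Theta=[0,\theta_{\max}]$. We keep the normalization $M_p=\I$. If \eqref{eq:C} holds, then \eqref{eq:q} and $N_\perp(\sigma)+\I>0$ imply $N_\perp(\sigma)>0$. Letting $\sigma\to\infty$ shows that $M_\Delta\ge0$ on $V^\perp$, so all lightened eigenspaces lie in $V$. Conversely, if they lie in $V$, then $N_\perp(\sigma)\ge0$. A null vector would be annihilated by $M_\Delta$, $D_d$ and $K_d$ and would belong to $V$, so again $N_\perp(\sigma)>0$.

Thus \eqref{eq:C} holds exactly when the lightened eigenspaces lie in $V$ and $\det(A+\theta\I)\ge0$ on $\Theta$. The positive roots of this determinant are the numbers $1-\alpha\in(0,1)$, with multiplicities equal to the dimensions of the lightened eigenspaces. We arrive at the main result.

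\begin{theorem}\label{thm:pairs}
Let $\PP=\{\theta M_p:0\le\theta\le\theta_{\max}\}$ with $1\le\theta_{\max}<\infty$. The target \eqref{eq:target} is attainable if and only if every lightened eigenspace has even dimension and is annihilated by $D_d$ and $K_d$.
\end{theorem}

The matrix $\I-\Delta_d$ is diagonalizable, with real eigenvalues $1-1/\alpha$. Such a matrix has a real square root exactly when each negative eigenvalue has even multiplicity; compare Culver's condition for real logarithms \cite{Culver}. Hence a free-floating target is attainable in Theorem~\ref{thm:pairs} exactly when $\I-\Delta_d$ is the square of a real matrix.

Appendix~B shows that Theorem~\ref{thm:pairs} remains true if \eqref{eq:attain} is weakened to uniform convergence on bounded time intervals. The obstruction therefore cannot be avoided by postponing a large transient.

\begin{remark}
Suppose that the payload is either approximately nominal or completely released, so that $\Theta=\{0\}\cup[\theta_1,\theta_2]$ with $0<\theta_1\le1\le\theta_2$. Assume that $M_\Delta$ is invertible and $M_\Delta+\theta_1M_p>0$. By Theorem~\ref{thm:mass}, a free-floating target is attainable if and only if $\det(\I-\Delta_d)>0$. The number of lightened directions must still be even, but their inertia ratios need not coincide.
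\end{remark}

\begin{remark}
Each approximating controller is exponentially stable with every payload in $\PP$, but the margins need not be uniform along the sequence. When $\chi_P\not\equiv0$, the transfer matrix $Y_P$ converges to $(N+P)^{-1}$ in $\re s>0$. Thus, after a lightened payload is released, the stable loop approximates a negative inertia. The theorems make no claim about stability in contact.
\end{remark}

\subsection{Payloads of Unknown Shape}

Now let $n=6$. The inertia matrices of rigid bodies lie in the ten-dimensional linear space $\mathcal R$ of matrices
\[
P(m,h,I)=\begin{bmatrix}m\I_3&-[h\times]\\ [h\times]&I\end{bmatrix},\qquad I=I^T,
\]
where $m$ is the mass, $h$ is the first moment, and $I$ is the inertia tensor.

First assume that $\PP$ contains a neighborhood in $\mathcal R$ of $\theta M_p$ for every $0<\theta<1$. This is the case when the density of a solid payload may be reduced arbitrarily, point by point. Indeed, multiplying the nominal density by $\theta$ plus a small quadratic polynomial varies its ten moments freely, since the Gram matrix of the ten monomials is invertible.

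Suppose that $M_\Delta$ has a negative eigenvalue, and fix $\sigma$ so large that $N(\sigma)$ has one too. Since $N(\sigma)+M_p>0$, there is a $\theta\in(0,1)$ for which $X=N(\sigma)+\theta M_p$ is positive semidefinite and singular. In each of the following cases we find an arbitrarily small $\delta P\in\mathcal R$ such that $X+\delta P$ has an odd number of negative eigenvalues. Here $t>0$ is small.
\begin{enumerate}
\item If $\ker X$ contains a vector $(v,\omega)$ with $\omega\ne0$, take $\delta P=-tP(0,0,\omega\omega^T)$. This perturbation has rank one and creates exactly one negative eigenvalue.
\item If $\ker X$ consists of translations and has dimension one or three, take $\delta P=-tM_p$.
\item Otherwise $\ker X$ has an orthonormal basis $(e_1,0),(e_2,0)$. Take $\delta P=tP(0,e_1,0)$. The vector $(e_1,0)$ stays in the kernel. The quadratic form of $X+\delta P$ vanishes at $(e_2,0)$, which is no longer in the kernel, so there is a negative eigenvalue. Four eigenvalues stay positive, so there is exactly one.
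\end{enumerate}
Adding a still smaller positive multiple of $M_p$ removes any zero eigenvalues and preserves the number of negative ones. We obtain $P\in\PP$ with $\chi_P(\sigma)<0$, which violates \eqref{eq:C}. Together with Remark~\ref{rem:heavy}, this proves part (a) of the next theorem.

A payload that stays symmetric about the $z$-axis behaves differently. Put $S_z=\diag([e_z\times],[e_z\times])$, and let $\mathcal R_z$ consist of the elements of $\mathcal R$ that commute with $S_z$. Any symmetric matrix commuting with $S_z$ splits into an axial block on $(v_z,\omega_z)$ and a transverse block on the other four coordinates. On the transverse coordinates $S_z^2=-\I$, so the eigenvalues of the transverse block have even multiplicity. The axial block of an element of $\mathcal R_z$ is $\diag(m,I_{zz})$.

Let $\PP\subset\mathcal R_z$ contain a neighborhood in $\mathcal R_z$ of each $\theta M_p$ with $0<\theta<1$, and consider a free-floating target for which $M_d$ commutes with $S_z$. If the axial block of $M_\Delta$ is positive semidefinite, take $Q_\varepsilon=\varepsilon\I$ on the axial coordinates, $Q_\varepsilon=\varepsilon S_z$ on the transverse ones, and $B(\tau)=\tau\I$. The axial blocks in (A) and (B) are then positive definite. The transverse blocks have the form $X+\varepsilon S_z$, with $X$ symmetric and commuting with $S_z$. They are invertible because
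\[
(X+\varepsilon S_z)^T(X+\varepsilon S_z)=X^2+\varepsilon^2\I .
\]
So Lemma~\ref{lem:suf} applies.

If instead the axial block of $M_\Delta$ has a negative eigenvalue, choose $\theta\in(0,1)$ so that the axial block of $M_\Delta+\theta M_p$ is positive semidefinite and singular. Slightly decrease $m$ or $I_{zz}$, selecting a coordinate in which a null vector is nonzero. This creates exactly one negative axial eigenvalue, so the total number of negative eigenvalues is odd. As above, \eqref{eq:C} fails. This proves part (b).

\begin{theorem}\label{thm:shape}
Let $n=6$ and $M_p\in\mathcal R$.
\begin{enumerate}
\item[(a)] Suppose that $\PP$ contains a neighborhood in $\mathcal R$ of $\theta M_p$ for every $0<\theta<1$. Then the target \eqref{eq:target} is attainable if and only if $M_d\ge M_p$.
\item[(b)] Suppose that $\PP\subset\mathcal R_z$ contains a neighborhood in $\mathcal R_z$ of $\theta M_p$ for every $0<\theta<1$. Then a free-floating target with $M_dS_z=S_zM_d$ is attainable if and only if the axial block of $M_d-M_p$ is positive semidefinite. The transverse block of $M_d>0$ may be arbitrarily small.
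\end{enumerate}
\end{theorem}

\section{Impedance Control with Latency}
\label{sec:delay}

The cross-coupling $\varepsilon S$ used above can be arbitrarily small because the controller can be arbitrarily fast. We now bound it from below when $u(t)$ depends only on measurements up to time $t-T$.

In this section the controller may be any linear time-invariant system with this latency for which the loops are well posed. We require stability only from force to acceleration, so that the payload is allowed to drift. Specifically, for some decay rate $\mu\ge0$, assume that
\begin{equation}\label{eq:decay}
Y_{\theta M_p}\ \text{ is analytic and bounded in }\re s>-\mu\qquad\text{for each }\theta\in[0,1].
\end{equation}
Put $R(s)=\I-Y(s)M_p$. For a free-floating target, the desired value of $R$ is the constant $(\I-\Delta_d)^T$, whose negative eigenvalues represent the lightened directions. On the other hand, \eqref{eq:inverse} shows that $\theta\I+(1-\theta)R(s)$ is invertible for $0\le\theta\le1$. So $R(s)$ has no eigenvalue in $(-\infty,0]$ when $\re s>-\mu$. The question is how closely an eigenvalue can approach this ray.

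Let $M_t=M_m+M_p$. The transfer matrix from $f_{\rm ext}$ to $u$ is $M_tY-\I$. It is bounded and contains the delay $T$, and therefore
\[
R(s)=M_t^{-1}M_m+O(e^{-T\re s})
\]
uniformly as $\re s\to\infty$. The matrix $M_t^{-1}M_m$ is diagonalizable. Let $r_1,\dots,r_\nu\in(0,1)$ be its distinct eigenvalues, and define
\[
b(\lambda)=\prod_{i=1}^{\nu}\frac{\sqrt\lambda-\sqrt{r_i}}{\sqrt\lambda+\sqrt{r_i}},\qquad\lambda\notin(-\infty,0].
\]
Mapping a slit plane to the disc in this way comes from gain-margin optimization \cite{Tannenbaum}. The use of the product in a spectral Schwarz lemma follows \cite{Bharali}.

We have $|b|<1$ and $b(M_t^{-1}M_m)=0$, so $\norm{b(R(s))}\le c_1e^{-T\re s}$ for large $\re s$. Vesentini's theorem \cite{Vesentini} states that the logarithm of the spectral radius of an analytic matrix function is subharmonic. Thus $\log\spr b(R(s))$ is subharmonic and negative. The maximum principle in the strip $-\mu<\re s<L$ gives
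\[
\log\spr b(R(\sigma))\le\frac{\sigma+\mu}{L+\mu}\,(\log c_1-TL).
\]
Letting $L\to\infty$, we find $|b(\lambda)|\le e^{-(\sigma+\mu)T}$ for every eigenvalue $\lambda$ of $R(\sigma)$. Write $\lambda=-\ell e^{\pm i\psi}$ with $\ell>0$ and $0<\psi\le\pi$. Then $\re\sqrt\lambda=\sqrt\ell\sin(\psi/2)$, and the inequality becomes
\begin{equation}\label{eq:angle}
\sum_{i=1}^{\nu}\artanh\left(\frac{2\sqrt{\ell r_i}}{\ell+r_i}\sin\frac\psi2\right)\ge(\sigma+\mu)T .
\end{equation}

To examine sharpness, let $n=2$, $M_m=m_m\I$ and $M_p=m_p\I$. Put $m_t=m_m+m_p$ and $r=m_m/m_t$. Given $\lambda$ satisfying \eqref{eq:angle} strictly, let $c=b(\lambda)e^{\sigma T}$, so that $|c|e^{\mu T}<1$. Consider the force feedback
\begin{equation}\label{eq:koebe}
u=-\frac{4m_t}{m_p}\,\Phi(\I+\Phi)^{-2}f_s,\qquad \Phi(s)=e^{-sT}\big((\re c)\I+(\operatorname{Im}c)S\big).
\end{equation}
Substitution into \eqref{eq:plant} gives
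\begin{equation}\label{eq:closed}
R=r(\I+\Phi)^2(\I-\Phi)^{-2},\qquad Y_{\theta M_p}=\frac1{m_p}\big(\theta\I+(1-\theta)R\big)^{-1}(\I-R).
\end{equation}
A constant unitary matrix diagonalizes $\Phi$, with eigenvalues $ce^{-sT}$ and $\bar ce^{-sT}$. For $\re s>-\mu$ these stay in a compact subset of the unit disc. Hence the eigenvalues of $R$ stay in a compact subset of $\mathbb C\setminus(-\infty,0]$, and \eqref{eq:decay} holds. The eigenvalues of $R(\sigma)$ are $\lambda$ and $\bar\lambda$. To summarize:

\begin{theorem}\label{thm:delay}
Let a linear time-invariant controller with latency $T>0$ satisfy \eqref{eq:decay}, and let $\sigma>-\mu$. Then every eigenvalue $-\ell e^{\pm i\psi}$ of $\I-Y(\sigma)M_p$ satisfies \eqref{eq:angle}. If $n=2$ and $M_m,M_p$ are multiples of the identity, the bound reads
\[
\sin\frac\psi2\ge\frac{\ell+r}{2\sqrt{\ell r}}\,\tanh\big((\sigma+\mu)T\big),
\]
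and every value satisfying it strictly is produced by a controller \eqref{eq:koebe} that satisfies \eqref{eq:decay}.
\end{theorem}

\section{Example}
\label{sec:example}

The following results are calculated; no experiment was performed. The payload in \cite{Aghili} has mass $16$~kg and principal moments of inertia $0.33$, $0.62$ and $0.71$~kg\,m$^2$. The table applies Theorems~\ref{thm:pairs} and~\ref{thm:shape}(a) to free-floating targets for this payload.

\begin{center}
\begin{tabular}{lccc}
\hline\hline
 & Lightened & \multicolumn{2}{c}{Attainable under change of}\\
Target & directions & mass & shape\\
\hline
$M_d=3M_p$ & 0 & yes & yes\\
Mass halved along $x$ and $y$ & 2 & yes & no\\
Mass halved along $x$, $y$ and $z$ & 3 & no & no\\
Mass and one moment halved & 4 & yes & no\\
$M_d=M_p/2$ & 6 & yes & no\\
\hline\hline
\end{tabular}
\end{center}

Next consider horizontal translation of this payload by an isotropic arm with $m_m=64$~kg and $T=1$~ms, so that $r=0.8$. Halving the mass corresponds to $\lambda=-1$. We take $\sigma=0$ and $\lambda=-e^{i\psi}$ with $\psi=6^\circ$. This gives $c\approx0.1056-0.9434i$ in \eqref{eq:koebe}. Under a constant force, the $16$~kg payload then accelerates like a body of $8.01$~kg, in a direction $3^\circ$ away from that of the force.

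By \eqref{eq:closed}, a pole of $Y_{\theta M_p}$ can occur only where an eigenvalue $\phi$ of $\Phi$ satisfies
\[
\theta(1-\phi)^2+(1-\theta)r(1+\phi)^2=0 .
\]
For $0\le\theta\le1$ this forces $|\phi|=1$. Hence, for every payload mass between $0$ and $16$~kg, all poles lie on the line $\re s=T^{-1}\log|c|\approx-52$~s$^{-1}$. By Theorem~\ref{thm:delay}, no linear time-invariant controller with the same latency and the same steady response can guarantee faster decay over this range of masses.

\section{Conclusions}

We have determined which impedances linear time-invariant control can approach when the payload of a linearized manipulator in free motion may change. For free-floating targets the answers can be expressed through the matrix $\I-\Delta_d$, whose invertibility suffices for a fixed and known payload. If this matrix is invertible and the only possible change is complete release, its determinant must be positive. If the payload inertia may be any fraction of its nominal value, the matrix must be a real square. If arbitrary pieces of a solid payload may be lost, it must have no negative eigenvalue. Each of these conditions is also sufficient. Lightening requires non-reciprocal coupling between axes, and latency imposes a lower bound on that coupling. Stability in contact, large motions, and nonlinear or adaptive controllers were not considered.

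\appendix
\section*{Appendix A: Shaping the Outer Loop}

Write $F=F_\varepsilon$, and let $\gamma_0,\gamma_\infty\subset\mathcal U$ be the real paths from $F(0)$ and $F(\infty)$ to $0$, including their endpoints. The set $F(\HH)\cup\gamma_0\cup\gamma_\infty$ is compact. Choose $0<\eta\le\varepsilon/3$ so that its closed $3\eta$-neighborhood lies in $\mathcal U$. Select points $Z_0=F(\infty),Z_1,\dots,Z_L=0$ on $\gamma_\infty$ with $\norm{Z_l-Z_{l-1}}\le\eta/2$, and put
\[
F_1(s)=F(s)+\sum_{l=1}^{L}(Z_l-Z_{l-1})\frac{s}{s+\Lambda^{2l}} .
\]
Then $F_1(0)=F(0)$ and $F_1(\infty)=0$. For $\re s\ge0$ and $a>0$,
\[
\left|\frac{s}{s+a}\right|\le\min\Big(1,\frac{|s|}{a}\Big),\qquad\left|\frac{s}{s+a}-1\right|\le\frac{a}{|s|}.
\]
Hence $F_1=F+O(1/\Lambda)$ for $|s|\le\Lambda$. For $\Lambda^{2l-1}\le|s|\le\Lambda^{2l+1}$, with no upper limit when $l=L$, the same inequalities and $F(s)=Z_0+O(1/|s|)$ give
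\[
\norm{F_1(s)-Z_{l-1}}\le\eta/2+O(1/\Lambda).
\]
Fix $\Lambda\ge1/\varepsilon$ so large that $F_1$ is within $\eta$ of $F$ for $|s|\le\Lambda$ and within $\eta$ of $\gamma_\infty$ elsewhere.

Apply the same construction to $F_1(1/s)$ and $\gamma_0$, and then replace $s$ by $1/s$ again. The result $F_2$ vanishes at $0$ and at $\infty$. It is within $\eta$ of $F_1$ outside a disc about $0$ of radius at most $\varepsilon$, and within $\eta$ of $\gamma_0$ inside that disc.

Finally, put $\bar Y(s)=F_2(s)\,s/(s+a)$. On $\HH$ we have $\norm{\bar Y-F_2}\le a\sup\norm{F_2(s)/s}$, which is at most $\eta$ for small $a>0$. Thus $\bar Y$ satisfies \eqref{eq:Ybar} and \eqref{eq:outer}.

\section*{Appendix B: Approximation on Bounded Time Intervals}

Suppose that each controller tolerates $\{\theta M_p:0\le\theta\le1\}$, and that $g_j\to g_d$ uniformly on bounded intervals. Normalize $M_p=\I$. We show that the coefficients of the characteristic polynomial of $G_j(s)$ converge locally uniformly in $\re s>0$ to those of $G_d(s)$. For payloads $\theta\I$, this is all that the derivation of \eqref{eq:C} uses.

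By \eqref{eq:inverse}, the eigenvalues of $R_j=\I-Y_j$ avoid $(-\infty,0]$. Therefore $h_j=\re\operatorname{tr}R_j^{1/4}$ is a positive harmonic function, and
\[
2^{-1/2}(\spr R_j)^{1/4}\le h_j\le n(\spr R_j)^{1/4}.
\]
Harnack's inequality gives $h_j(s)\le h_j(1)|s+1|^2/\re s$. With $a_j=1+\spr G_j(1)$, it follows that
\[
\spr G_j(s)\le c_\sigma a_j|s+1|^8\qquad\text{for }\re s\ge\sigma>0,
\]
where $c_\sigma$ does not depend on $j$.

For $1\le l\le n$, let $e_l$ denote the $l$th elementary symmetric function of the eigenvalues of a matrix, and put
\[
\varphi_j(s)=\frac{e_l(G_j(s))-e_l(G_d(s))}{a_j^{\,l}\,(s+1)^{8n+2}} .
\]
Then $\varphi_j=O(|s+1|^{-2})$ on $\re s\ge\sigma$, uniformly in $j$. Its inverse Laplace transform is therefore $O(e^{\sigma t})$, uniformly in $j$. This inverse transform also tends to zero for each $t$, because $e_l(G_j)$ is the transform of a signed sum of $l$-fold convolutions of entries of $g_j$. By dominated convergence, $\varphi_j\to0$ uniformly on $\re s\ge2\sigma$, for every $\sigma>0$.

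If $a_j\to\infty$ along a subsequence, evaluation at $s=1$ gives $e_l(G_j(1)/a_j)\to0$ for all $l$. This is impossible, since the spectral radius of $G_j(1)/a_j$ tends to one. So $a_j$ is bounded, and $e_l(G_j)\to e_l(G_d)$ locally uniformly, as required.

\end{document}
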